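# Optimal Finite Approximation of Stable Lévy Random Fields by Normal Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a symmetric $\alpha$-stable Lévy random field can be approximated by a Poisson sum of kernels with conditionally normal coefficients. With $N$ kernels on average, the Student $t$ approximation of Ouyang, Clyde and Wolpert has mean square error of order $N^{-(2-\alpha)/\alpha}$ for each square integrable test function. We construct an approximation that keeps this order for all such functions and, under the same coupling, has mean square error $\exp\{-(2\kappa_\alpha-o(1))(N/d)^{2/(2+\alpha)}\}$ on any prescribed $d$-dimensional space of test functions. The constant $\kappa_\alpha$ is explicit. Matching lower bounds show that the power of $N$, the dependence on $d$ and the constant are all best possible among normal mixtures. The corresponding result for total variation controls the error in the posterior distribution. We illustrate the method with an elementary prior for the Cauchy field.

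**Key words:** Bayes; Kernel regression; symmetric $\alpha$-stable Lévy random field; Compound Poisson approximation; Normal scale mixture; Coupling; Blaschke product.

## 1 Introduction

Bayesian kernel models for regression and classification express an unknown mean function as

$$f(\mathbf x)=\sum_j\beta_jK(\mathbf x,\chi_j)=\mathcal L[K(\mathbf x,\cdot)],\tag{1}$$

where $\mathcal L$ is a Lévy random field with masses $\beta_j$ at locations $\chi_j$. When $\mathcal L$ is symmetric $\alpha$-stable (S$\alpha$S), the sum has infinitely many terms, and posterior computation uses a finite substitute. The cost grows with the expected number $N$ of kernels. It also helps if the $\beta_j$ are normal given latent variances, because they can then be integrated out of a Gaussian likelihood.

The simplest substitute discards the small coefficients (Wolpert *et al.*, 2011). For Bayesian Additive Regression Kernels (BARK), Ouyang *et al.* (2008) thin the coefficients smoothly, so that the survivors have a Student $t$ distribution and hence are conditionally normal. Their main theorem gives $L_2$ convergence for every square integrable test function, with mean square error of order $N^{-(2-\alpha)/\alpha}$.

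Faster rates are known for approximation in distribution. Asmussen and Rosiński (2001) replace the small jumps by a normal variable, and Riabiz *et al.* (2018) analyze this device for conditionally Gaussian stable series. Chi (2014) matches higher cumulants and obtains total variation error $O(N^{-4})$ in the symmetric truncated stable case. Tankov (2012) and Kohatsu-Higa *et al.* (2014) match a fixed number of moments of the Lévy measure by a finite measure, which yields weak errors of any polynomial order; see also Bally *et al.* (2022). All of these rates are polynomial in $N$.

In this paper we optimize over all compound Poisson fields with conditionally normal coefficients, and over all couplings. A likelihood based on (1) involves only finitely many test functions. On the space they span, we show that the best possible error is stretched exponential in $N$, and we find the exact worst-case constant in the exponent. The same coupling retains the BARK rate for every other square integrable function.

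Several classical ideas enter the proofs. We carry moment matching to infinite order with the quadrature formula of Frappier and Olivier (1993). The associated extremal problem is a form of Krein's problem of extending a variogram from an interval (see Gneiting *et al.*, 2001). The use of Blaschke products and weighted potentials comes from rational approximation (Newman, 1964; Saff and Totik, 1997; Stahl, 2003). The kernel locations are chosen by the change of density of Lewis (1978), extended to $\alpha<1$ by Schechtman and Zvavitch (2001).

Section 2 states the results and their consequences for elicitation and inference. Section 3 treats the Cauchy case, and Section 4 discusses limitations. The proofs are in the appendices.

## 2 Finite Approximations for Additive Kernel Models

Let $\pi_\chi$ be a probability measure on a standard Borel space $\mathbb X$, and write $\|g\|_p=(\int|g|^pd\pi_\chi)^{1/p}$. Fix $0<\alpha<2$ and $\gamma>0$. The S$\alpha$S field $\mathcal L$ has Lévy measure $\gamma c_\alpha|\beta|^{-1-\alpha}d\beta\,\pi_\chi(d\chi)$, with $c_\alpha=(\alpha/\pi)\Gamma(\alpha)\sin(\pi\alpha/2)$. Equivalently,

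$$\mathbb E\,e^{i\mathcal L[g]}=\exp\{-\gamma\|g\|_\alpha^\alpha\},\qquad g\in L_\alpha(\mathbb X,\pi_\chi).$$

### 2.1 Normal Mixture Lévy Random Fields

A *normal mixture field of size $N$* is a field $\mathcal L'[g]=\sum_{j\le J}\beta_jg(\chi_j)$ with

$$J\sim\mathrm{Po}(\nu^+),\quad \nu^+\le N,\qquad (s_j,\chi_j)\mid J\overset{iid}\sim\Pi,\qquad \beta_j\mid J,\mathbf s,\boldsymbol\chi\overset{ind}\sim\mathrm{No}(0,2s_j),\tag{2}$$

where $\Pi$ is any probability measure on $(0,\infty)\times\mathbb X$.

The BARK approximation $\mathcal L_\epsilon$ replaces $|\beta|^{-1-\alpha}$ by $(\beta^2+\alpha\epsilon^2)^{-(1+\alpha)/2}$. It has the form (2), with $N$ proportional to $\gamma\epsilon^{-\alpha}$. A better coupling alone cannot take it beyond polynomial accuracy. Indeed, for fixed $g\ne0$, the substitution $\beta=\epsilon v$ and Fatou's lemma show that the characteristic exponents of $\mathcal L[g]$ and $\mathcal L_\epsilon[g]$ differ at $t=1$ by at least a multiple of $\epsilon^{2-\alpha}$. We therefore change the mixing distribution. Define

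$$\kappa_\alpha=\left[\frac{\sqrt\pi\;\Gamma(1+\alpha/4)}{\Gamma(1-\alpha/2)\,\Gamma(1/2+\alpha/4)}\left(\frac{2\pi(2+\alpha)}{\alpha}\right)^{\alpha/2}\right]^{2/(2+\alpha)}.\tag{3}$$

For the Cauchy field, $\kappa_1=(6\pi)^{1/3}\{\Gamma(5/4)/\Gamma(3/4)\}^{2/3}\approx2.177$.

**Theorem 1.** *Fix an integer $d\ge1$ and $0<\kappa<\kappa_\alpha$. There are constants $C$ and $N_0$, depending only on $(\alpha,d,\kappa)$, with the following property. For every $d$-dimensional subspace $V\subset L_\alpha(\mathbb X,\pi_\chi)$ and every $N\ge N_0$, one can construct $\mathcal L$ and a normal mixture field $\mathcal L_N$ of size $N$ on one probability space so that*

$$\mathbb E\big|\mathcal L[g]-\mathcal L_N[g]\big|^2\le C\gamma^{2/\alpha}N^{-(2-\alpha)/\alpha}\|g\|_2^2\qquad\text{for all }g\in L_2(\mathbb X,\pi_\chi),\tag{4}$$

*and*

$$\mathbb E\sup_{g\in V,\ \|g\|_\alpha\le1}\big|\mathcal L[g]-\mathcal L_N[g]\big|^2\le\gamma^{2/\alpha}\exp\big\{-2\kappa(N/d)^{2/(2+\alpha)}\big\}.\tag{5}$$

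*Moreover, the laws of the two fields restricted to $V$ satisfy*

$$d_{TV}\big(\mathcal L|_V,\mathcal L_N|_V\big)\le\exp\big\{-\kappa(N/d)^{2/(2+\alpha)}\big\}.\tag{6}$$

Bound (4) recovers the convergence statement of Ouyang *et al.* (2008, Theorem 1), with the same order in $N$. Bounds (5) and (6) need no boundedness or smoothness of the functions in $V$, and their constants do not depend on $V$ or $\pi_\chi$. Appendix A constructs the mixing distribution, and Appendix B constructs the coupling.

### 2.2 Optimality

All three bounds are sharp, in the following sense.

**Theorem 2.** *(a) Fix $\kappa>\kappa_\alpha$. There is $N_1=N_1(\alpha,\kappa)$ with the following property. Let $g_1,\dots,g_d$ have disjoint supports and $\|g_i\|_\alpha=1$, and let $\mathcal L'$ be any normal mixture field of size $N\ge dN_1$. Then for some $i$, under every coupling,*

$$\mathbb E\big|\mathcal L[g_i]-\mathcal L'[g_i]\big|^2\ge\gamma^{2/\alpha}e^{-2\kappa(N/d)^{2/(2+\alpha)}},\qquad d_{TV}\big(\mathcal L[g_i],\mathcal L'[g_i]\big)\ge e^{-\kappa(N/d)^{2/(2+\alpha)}}.$$

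*(b) Suppose $\pi_\chi$ has no atoms. Let $\mathcal L'$ be any random finite sum of weighted point masses with at most $N\ge1$ terms on average. Then there is an indicator function $g\neq0$ such that, under every coupling,*

$$\mathbb E\big|\mathcal L[g]-\mathcal L'[g]\big|^2\ge c\,\gamma^{2/\alpha}N^{-(2-\alpha)/\alpha}\|g\|_2^2,$$

*where $c>0$ depends only on $\alpha$.*

The proof is in Appendix C. With $d=1$, part (a) applies to every nonzero test function, even if $\mathcal L'$ is designed for that function alone.

### 2.3 Elicitation

Disjointly supported $g_1,\dots,g_d$ exist whenever $L_\alpha(\mathbb X,\pi_\chi)$ has dimension at least $d$. The two theorems therefore determine how many kernels a given accuracy requires. Let $N(\delta)$ be the least size such that every $d$-dimensional $V$ admits an approximation with root mean square error at most $\delta\gamma^{1/\alpha}\|g\|_\alpha$ for all $g\in V$. Then

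$$N(\delta)\sim d\left(\frac{\log(1/\delta)}{\kappa_\alpha}\right)^{1+\alpha/2}\qquad\text{as }\delta\to0.\tag{7}$$

The BARK construction needs $N$ of order $\delta^{-2\alpha/(2-\alpha)}$.

In our construction, $V$ affects only the location distribution and a scale factor attached to each location. In BARK, $\pi_\chi$ is uniform on $n+1$ points. If $V$ consists of all functions on those points, neither adjustment is needed, and only the prior on the coefficient variances changes.

### 2.4 Inference

Given the variances and locations in (2), the coefficients can be integrated out of a Gaussian likelihood just as in BARK. For a fixed kernel, let $V$ be spanned by the functions $K(\mathbf x,\cdot)$ at the training and prediction points, and let $\delta$ be the right side of (6).

The data $\mathbf y$ depend on the field only through its restriction to $V$. The joint laws of this restriction and $\mathbf y$ under the two priors are therefore within $\delta$ in total variation, and so are the marginal laws of $\mathbf y$. By the triangle inequality, the total variation distance between the two posterior distributions of the restriction has expectation at most $2\delta$ under either marginal law. This holds for any likelihood, including the probit.

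## 3 Example: The Cauchy Field

For $\alpha=1$, the first stage of our construction is elementary. Take $J\sim\mathrm{Po}(N)$, $\chi_j\overset{iid}\sim\pi_\chi$, and

$$\mathbb P(k_j=k)=\frac{8}{\pi^2k^2}\quad(k=1,3,5,\dots),\qquad \beta_j\mid k_j\sim\mathrm{No}\Big(0,\ \frac{\pi^3\gamma^2k_j^2}{8N^2}\Big).\tag{8}$$

This is a rescaling of the measure $\mu_0$ in Lemma 1 below. For $\gamma=1$, the characteristic exponent $\psi_N$ of $\sum_j\beta_j$ satisfies

$$0\le|t|-\psi_N(t)\le\frac{\pi|t|^3}{4N^2}\exp\Big\{-\frac{4N^2}{\pi t^2}\Big\},\tag{9}$$

as shown after that lemma. The minimum of $|t|+4N^2/(\pi t^2)$ is $3\pi^{-1/3}N^{2/3}\approx2.048N^{2/3}$, close to the optimal exponent $2.177N^{2/3}$.

At $N=20$, inequality (9) and the monotonicity of $\psi_N$ in $|t|$ put the characteristic function within $10^{-6}$ of $e^{-|t|}$ for all $t$. The BARK prior of the same size has exponent $N(1-e^{-|t|/N})$, and its error at $t=2$ exceeds $10^{-2}$.

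## 4 Discussion

We have found the exact logarithmic asymptotics of the best normal mixture approximation to an S$\alpha$S field. The gain in (5) is asymptotic in $N$ for fixed $d$. We claim no gain when there are fewer kernels than dimensions, and we have not studied the mixing of Markov chain samplers under the new priors.

The power $2/(2+\alpha)$ reflects the requirement of conditional normality. For $\alpha\le1$, Pólya's criterion shows that $(1-|t|^\alpha/N)_+$ is a characteristic function. A sum of $\mathrm{Po}(N)$ such coefficients has exponent $\min(|t|^\alpha,N)$, so its characteristic function is within $e^{-N}$ of the stable one. Lemma 4 below rules this out for normal mixtures.

# Appendices

## A Construction of the Mixing Measure

Put $a=\alpha/2$ and

$$m_*=4^{-a}\Gamma(1-a),\qquad q=\frac{\sqrt\pi\,\Gamma(1+a/2)}{\Gamma((1+a)/2)},\qquad \ell=q^{-1/a},\qquad\tau_*=\frac{2a\ell}{\pi(1+a)}.$$

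Then (3) reads $\kappa_\alpha^{-(1+a)}=m_*\tau_*^a$. We use the beta integrals

$$\int_0^1(1-y^2)^{a/2}dy=\frac q{1+a},\qquad\int_0^1\frac{y^a\,dy}{\sqrt{1-y^2}}=\frac\pi{2q}.\tag{10}$$

The first exceeds $\int_0^1(1-y)^ady$, so $q>1$ and $\ell<1$.

For a measure $m$ on $(0,\infty)$ with $\int(1\wedge s)\,dm<\infty$, write $\|m\|$ for its mass and

$$B_m(z)=\int(1-e^{-zs})\,m(ds),\qquad\operatorname{Re}z\ge0.$$

The measure $\rho(ds)=a\,\Gamma(1-a)^{-1}s^{-1-a}ds$ has $B_\rho(z)=z^a$. Let $m^{[\Lambda]}$ be $\Lambda^a$ times the image of $m$ under $s\mapsto s/\Lambda$. Then $B_{m^{[\Lambda]}}(z)=\Lambda^aB_m(z/\Lambda)$ and $\rho^{[\Lambda]}=\rho$. Set

$$D_m(t)=\int(1-\cos t\sqrt s)\,(m-\rho)(ds),\qquad E_m(v)=v^{-1/2}D_m(2\sqrt v).$$

The function $D_m$ is continuous and $O(1+t^2)$. Averaging over $t\sim\mathrm{No}(0,2z)$ for $z>0$, and continuing analytically, gives

$$B_m(z)-z^a=(\pi z)^{-1/2}\int_0^\infty E_m(v)e^{-v/z}dv,\qquad\operatorname{Re}z>0.\tag{11}$$

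Fix a nonnegative function $\phi$ that is the characteristic function of a smooth even density supported in $[-1,1]$. A self-convolution provides such a density. Then $\phi$ is a Schwartz function of exponential type at most 1, and $1-\phi(x)$ is comparable to $1\wedge x^2$.

**Lemma 1.** *(a) There is a measure $\mu_0$ of mass $m_*$ such that $\int F(\sqrt s)\,d\mu_0=\int F(\sqrt s)\,d\rho$ for every even entire $F$ of exponential type at most 2 that is bounded on $\mathbb R$ and has $F(0)=0$.*

*(b) If $m$ is finite and $|B_m(x)-x^a|\le Ce^{-1/x}$ for $0<x\le1$, then $\|m\|\ge m_*$.*

*Proof.* (a) We use the following formula (Frappier and Olivier, 1993; Grozev and Rahman, 1995). Let $p>-1$, and let $x_k$ be the positive zeros of the Bessel function $J_p$. If $G$ is even and entire of exponential type at most 2, and $x^{2p+1}G(x)$ is integrable on $(0,\infty)$, then

$$\int_0^\infty x^{2p+1}G(x)\,dx=2\sum_{k\ge1}\frac{x_k^{2p}}{J_p'(x_k)^2}\,G(x_k).$$

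Take $p=-a$ and $G(x)=F(x)/x^2$. This gives the asserted identity, with $\mu_0$ placing mass $4a\,x_k^{-2-2a}/\{\Gamma(1-a)J_{-a}'(x_k)^2\}$ at $x_k^2$.

Let $\Omega(x)=\Gamma(1-a)(x/2)^aJ_{-a}(x)$. It is even and entire of type 1, with $\Omega(0)=1$ and $\Omega(x)^2=O(x^{\alpha-1})$ as $x\to\infty$. The quadrature formula therefore also applies to $F=1-\Omega^2$, which equals 1 at every node. Hence $\|\mu_0\|=\int\{1-\Omega(\sqrt s)^2\}\,d\rho$.

To evaluate this, start from $\int_0^\infty J_p(x)^2dx/x=1/(2p)$ for $p>0$ (Watson, 1944, §13.42). With $b_p=4^{-p}\Gamma(1+p)^{-2}$, it can be written

$$\int_0^1\{J_p(x)^2-b_px^{2p}\}\frac{dx}x+\int_1^\infty J_p(x)^2\frac{dx}x=\frac{1-b_p}{2p}.$$

Both sides are analytic in $\operatorname{Re}p>-1$. At $p=-a$ we obtain $\int_0^\infty\{b_{-a}x^{-2a}-J_{-a}(x)^2\}\,dx/x=1/(2a)$, that is,

$$\int\{1-\Omega(\sqrt s)^2\}\,\rho(ds)=m_*.\tag{12}$$

(b) The function $\Phi(z)=\int_0^1E_m(v)e^{z(1-v)}dv$ is entire of exponential type and bounded on $\operatorname{Re}z\le0$. By (11) and the hypothesis, it is also bounded on $[0,\infty)$. The Phragmén–Lindelöf principle in the two right quadrants shows that $\Phi$ is bounded, hence constant. Since $\Phi(-\infty)=0$, it vanishes identically. Thus $D_m=0$ on $[0,2]$.

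For $0<\delta<1/2$, let $F_\delta(x)=\Omega((1-\delta)x)^2\phi(\delta x)$. This function is even, nonnegative, integrable and of type at most 2, and $F_\delta(0)=1$. By the Paley–Wiener theorem, $1-F_\delta(x)=\int_0^2(1-\cos tx)\varphi_\delta(t)\,dt$ with $\varphi_\delta$ bounded. Therefore

$$\int\{1-F_\delta(\sqrt s)\}\,d\rho=\int\{1-F_\delta(\sqrt s)\}\,dm\le\|m\|.$$

Uniformly in $\delta$, $|1-F_\delta(x)|$ is at most $Cx^2$ for $x\le1$ and at most $C(1+x^{\alpha-1})$ for $x\ge1$. Let $\delta\to0$, and apply dominated convergence and (12). ∎

For $\alpha=1$ the nodes are $x_k=(k-\frac12)\pi$, and the masses are $\sqrt\pi/x_k^2$. By evenness and periodicity, $\int(1-\cos t\sqrt s)\,d\mu_0=\frac{\sqrt\pi}2\operatorname{dist}(t,4\mathbb Z)$. Hence $0\le-D_{\mu_0}(t)\le\sqrt\pi(t-2)_+$ for $t\ge0$, and (11) gives $0\le\sqrt x-B_{\mu_0}(x)\le x^{3/2}e^{-1/x}$. Rescaling with $\Lambda=4N^2/\pi$ yields (8) and (9).

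To reach the optimal constant, we replace the factor $e^{-1/x}$ by one that is smaller at the frequencies that matter.

**Lemma 2.** *For every $\tau>\tau_*$ there are an integer $n\ge1$ and finitely many positive numbers $y_0,y_1,\dots$, with $y_0+2\sum_{i\ge1}y_i=n\tau$, such that*

$$\Theta(z)=e^{-y_0/z}\prod_{i\ge1}\frac{z-y_i}{z+y_i}\qquad\text{satisfies}\qquad|\Theta(x)|\le e^{-n(1-x^a)}\quad\text{for all }x>0.$$

*Proof.* Let $G(x,y)=\log|(x+y)/(x-y)|$, and let $\omega_r(dy)=2r\,dy/(\pi^2y\sqrt{r^2-y^2})$ on $(0,r)$. For complex $z\notin[-r,r]$,

$$\int\log\frac{z+y}{z-y}\,\omega_r(dy)=\frac2\pi\arcsin\frac rz.$$

Indeed, both sides are analytic, vanish at infinity, and have derivative $-2r/(\pi z\sqrt{z^2-r^2})$ for $z>r$. Take real parts and let $z$ approach $x>0$ vertically. By monotone convergence, $\int G(x,y)\,\omega_r(dy)=\frac2\pi\arcsin(1\wedge r/x)$. Also $2\int y\,d\omega_r=2r/\pi$.

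Let $\omega$ be the mixture of the $\omega_r$ under the probability density $qar^{a-1}$ on $(0,\ell)$. Then $2\int y\,d\omega=\tau_*$. The potential $\Psi(x)=\int G(x,y)\,\omega(dy)$ is positive, and integration by parts and (10) give

$$1-\Psi(x)=\frac{2q}\pi\int_0^{x\wedge\ell}\arccos(r/x)\,ar^{a-1}dr\le\frac{2q}\pi x^a\int_0^1\frac{y^a\,dy}{\sqrt{1-y^2}}=x^a.$$

Choose $0<\delta<1$ with $(1+\delta)\tau_*+2\delta<\tau$. As $L\to\infty$, the continuous functions $(1+\delta)\int_{[1/L,\ell]}(G\wedge L)\,d\omega$ increase to $(1+\delta)\Psi(x)>1-x^a$. By compactness, one of them exceeds $1-x^a$ throughout $[\delta,1]$.

For that $L$, approximate the finite measure $(1+\delta)\omega|_{[1/L,\ell]}$ weakly by sums of point masses of size $1/n$ at points $y_i\in[1/L,\ell]$. Since $G\wedge L$ is uniformly continuous on $[\delta,1]\times[1/L,\ell]$, for large $n$ we have

$$\sum_{i\ge1}G(x,y_i)\ge n(1-x^a)\ \text{ on }[\delta,1],\qquad y_0:=n\tau-2\sum_{i\ge1}y_i\ge n\delta.$$

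The product gives the required bound on $[\delta,1]$, and the exponential factor gives it on $(0,\delta]$. For $x\ge1$ it follows from $|\Theta(x)|\le1$. ∎

**Lemma 3.** *Fix real numbers $b\ge1$ and $0<\kappa'<\kappa_\alpha$. Put $\epsilon=N^{-1/\alpha}$ and $R=\kappa'(N/b)^{1/(1+a)}$. For all large $N$ there is a positive measure $\mu$ of mass $N$ such that, for all integers $j\ge1$ and all $\lambda\ge0$,*

$$\mu\ge c\rho\ \text{ on }[\epsilon^2/2,\infty),\qquad\int s^j\,|\mu-\rho|(ds)\le C_jN\epsilon^{2j},\tag{13}$$

$$|B_\mu(\lambda)-\lambda^a|\le C_jN(\epsilon^2\lambda)^j\min\{1,\ e^{-R+\lambda^a/b}\}.\tag{14}$$

*The positive constants $c$ and $C_j$ do not depend on $N$.*

*Proof.* **Step 1: a tapered measure.** For $\delta>0$ write $\phi_\delta(s)=\phi(\delta\sqrt s)$, and set

$$\mu_1=(1-\phi_\delta)\,\rho+\phi_\delta\,\mu_0^{[(1+\delta)^2]}.$$

Its mass $m_1$ is at most $C\delta^\alpha+(1+\delta)^\alpha m_*$. Fix $\delta$ and $\tau>\tau_*$ so that

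$$(\kappa')^{1+a}m_1\tau^a<1.\tag{15}$$

For $|t|\le2$, the function $(1-\cos tx)\phi(\delta x)$ has type at most $2(1+\delta)$. Lemma 1(a), rescaled, shows that $D_{\mu_1}=0$ on $[0,2]$.

Since $\phi$ decays rapidly, $\int s^j\,d|\mu_1-\rho|<\infty$ for all $j\ge1$. Thus $D_{\mu_1}$ is smooth, and each of its derivatives is $O(1+t^2)$. It follows that $E=E_{\mu_1}$ is smooth, vanishes on $(0,1]$, and has $E^{(L)}(v)=O(v^{(1-L)/2})$ for every $L$.

Put $H(z)=e^{1/z}\{B_{\mu_1}(z)-z^a\}$. The moment bounds show that $H$ is smooth on the closed right half-plane away from 0, and that $H$ and each of its derivatives is $O(|z|)$ there for $|z|\ge1$. Integrating (11) by parts $L$ times gives

$$H(z)=\pi^{-1/2}z^{L-1/2}\int_1^\infty E^{(L)}(v)\,e^{-(v-1)/z}dv.$$

Hence $H^{(j)}(z)=O(|z|^{L-1/2-2j})$ for $|z|\le1$, whenever $L\ge2j+4$. So $H$ and all its derivatives vanish to infinite order at 0 in the closed half-plane. In particular,

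$$|H(x)|\le C_jx^j\qquad(x>0,\ j\ge1).\tag{16}$$

**Step 2: exchanging the exponential factor.** Take $n$ and $\Theta$ from Lemma 2, and for integers $k\ge1$ define

$$\Theta_k(z)=\Theta(kn\tau z)^k,\qquad e_k(z)=\{\Theta_k(z)-e^{-1/z}\}H(z).$$

We have $|\Theta_k|\le1$ in the right half-plane, with equality on the imaginary axis away from 0. Outside any fixed disc about 0, and for large $k$,

$$\Theta_k(z)=\exp\{-1/z+O(k^{-2}|z|^{-3})\}.$$

By Cauchy's estimates, $e_k^{(j)}(iy)\to0$ for each real $y\ne0$, and $|e_k^{(j)}(z)|\le C_j|z|^{-2}$ for $|z|\ge1$, $\operatorname{Re}z\ge0$. Near 0 we use

$$\frac{\Theta_k'(z)}{\Theta_k(z)}=\frac1{n\tau}\Big\{\frac{y_0}{z^2}+\sum_{i\ge1}\frac{2y_i}{z^2-(y_i/(kn\tau))^2}\Big\}.$$

All the poles are real, so this has modulus at most $4/y^2$ on the disc $|z-iy|\le|y|/2$. Consequently $|\Theta_k^{(j)}(iy)|\le C_j|y|^{-2j}$ for $0<|y|\le1$, uniformly in $k$. The same bound holds for $e^{-1/z}$.

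Since $H$ vanishes to infinite order, $y\mapsto e_k(iy)$ is smooth, vanishes at 0, and has derivatives bounded uniformly in large $k$. Dominated convergence now gives $\int|e_k^{(j)}(iy)|\,dy\to0$ for every $j\ge0$. Therefore

$$f_k(s)=-\frac1{2\pi}\int_{\mathbb R}e_k(iy)e^{iys}dy\qquad\text{satisfies}\qquad\sup_s(1+|s|)^j|f_k(s)|\to0\quad\text{for every }j.\tag{17}$$

The function $f_k$ is real, because $e_k(\bar z)=\overline{e_k(z)}$. As $e_k$ is analytic and $O((1+|z|)^{-2})$ in the half-plane, the Paley–Wiener theorem shows that $f_k$ vanishes on $(-\infty,0)$ and that $e_k(z)=-\int_0^\infty e^{-zs}f_k(s)\,ds$. From $e_k(0)=0$ we obtain

$$\int_0^\infty f_k(s)\,ds=0,\qquad e_k(z)=\int_0^\infty(1-e^{-zs})f_k(s)\,ds.$$

The density of $(1-\phi_\delta)\rho$ is at least $c(1+s)^{-2}$. By (17), for all large $k$ the measure $\mu_{2,k}=\mu_1+f_k(s)\,ds$ therefore satisfies $\mu_{2,k}\ge\frac12(1-\phi_\delta)\rho$. It has mass $m_1$, the integrals $\int s^j\,d|\mu_{2,k}-\rho|$ are bounded in $k$ for each $j\ge1$, and

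$$B_{\mu_{2,k}}(z)-z^a=\Theta_k(z)H(z).$$

**Step 3: scaling.** Let $k=\lceil R/n\rceil$, $\Lambda=(N/m_1)^{1/a}=m_1^{-1/a}\epsilon^{-2}$ and $\mu=\mu_{2,k}^{[\Lambda]}$. Then $\|\mu\|=N$, and (13) holds by scaling. Also $B_\mu(\lambda)-\lambda^a=\Lambda^a\Theta_k(\lambda/\Lambda)H(\lambda/\Lambda)$, and Lemma 2 gives

$$|\Theta_k(\lambda/\Lambda)|\le\exp\{-kn+(kn)^{1+a}\tau^am_1\lambda^a/N\}.$$

Here $kn\ge R$, and by (15) the coefficient of $\lambda^a$ is below $1/b$ for large $N$. Together with $|\Theta_k|\le1$ and (16), this proves (14). ∎

## B Proof of Theorem 1

By scaling, take $\gamma=1$. Choose $b>d$ and $\kappa'<\kappa_\alpha$ with $\kappa'b^{-1/(1+a)}>\kappa d^{-1/(1+a)}$, and take $\epsilon$, $R$ and $\mu$ from Lemma 3. Thus $R$ exceeds $\kappa(N/d)^{1/(1+a)}$ by a fixed factor greater than 1, and $\log N\ll R\ll N$. Put

$$\theta=N\epsilon^2=N^{-(2-\alpha)/\alpha}.$$

Throughout, $N$ is large, and no constant depends on $N$, $V$ or $\pi_\chi$.

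**Step 1: the change of density.** We recall Lewis's argument. Among bases $\mathbf g=(g_1,\dots,g_d)^T$ of $V$ with $\int|\mathbf g|^\alpha d\pi_\chi=1$, choose one that maximizes the absolute determinant relative to a fixed basis. A maximizer exists by compactness. Then

$$\det(I+A)\le\Big(\int|(I+A)\mathbf g|^\alpha d\pi_\chi\Big)^{d/\alpha}$$

for all small matrices $A$, with equality at $A=0$. Differentiating there gives $\int_{\mathbf g\ne0}|\mathbf g|^{\alpha-2}\mathbf g\mathbf g^Td\pi_\chi=I/d$. Since $|t\cdot\mathbf g|^\alpha\ge(t\cdot\mathbf g)^2(|t||\mathbf g|)^{\alpha-2}$, we get

$$\psi(t):=\|t\cdot\mathbf g\|_\alpha^\alpha\ge|t|^\alpha/d,\qquad t\in\mathbb R^d.\tag{18}$$

Define $w>0$ by $w^\alpha=(d/b)|\mathbf g|^\alpha+1-d/b$. Let $\tilde\pi=w^\alpha\pi_\chi$, which is a probability measure, and let $\mathbf u=\mathbf g/w$. Then $\psi(t)=\int|t\cdot\mathbf u|^\alpha d\tilde\pi$. By (18) and Jensen's inequality,

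$$|\mathbf u|^\alpha\le b/d,\qquad|t\cdot\mathbf u|^\alpha\le b\,\psi(t),\qquad\int\mathbf u\mathbf u^Td\tilde\pi\ge d^{-2/\alpha}I.\tag{19}$$

If $\mathbf u_1,\dots,\mathbf u_d$ are independent copies of $\mathbf u$ under $\tilde\pi$, then $\mathbb E\det(\sum_i\mathbf u_i\mathbf u_i^T)=d!\det\int\mathbf u\mathbf u^Td\tilde\pi\ge c$. These vectors are bounded, so there is $c_0\in(0,1)$ with

$$\mathbb P\Big(\sum_{i\le d}\mathbf u_i\mathbf u_i^T\ge c_0I\Big)\ge c_0.\tag{20}$$

For a measure $m$ that is finite or dominated by $\rho$, take Poisson points $(s_j,\chi_j,Z_j)$ with intensity $m\otimes\tilde\pi\otimes\mathrm{No}(0,1)$. Define

$$\mathcal L^m[g]=\sum_j\sqrt{2s_j}\,Z_j\,g(\chi_j)/w(\chi_j),$$

summed in decreasing order of $s_j$. For $g\in L_\alpha$ the conditional variances are almost surely summable, and

$$\mathbb E\,e^{i\mathcal L^m[g]}=\exp\Big\{-\int B_m(g^2/w^2)\,d\tilde\pi\Big\}.$$

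Thus $\mathcal L^\rho$ is a copy of $\mathcal L$, and $\mathcal L^\mu$ is a normal mixture field of size $N$. The latter will be $\mathcal L_N$. Since $w$ is bounded below,

$$\mathbb E\,\mathcal L^m[g]^2=2\int s\,dm\int g^2w^{\alpha-2}d\pi_\chi\le C\|g\|_2^2\int s\,dm.\tag{21}$$

Write $P_m$ for the law of $\mathcal L^m[\mathbf g]$ on $\mathbb R^d$, and $\hat P_m=e^{-\psi_m}$ for its characteristic function. Each $\psi_m$ is nondecreasing along rays from the origin.

**Step 2: splitting the jumps.** Let $\eta$ be the restriction of $\rho\wedge\mu$ to $(\epsilon^2,\infty)$, and put $\sigma=\rho-\eta$ and $\sigma'=\mu-\eta$. Split $\eta$ into

$$\eta_1=1_{\{s\le1\}}\eta,\qquad\eta_2=s^{-1}1_{\{s>1\}}\eta,\qquad\eta_3=\eta-\eta_1-\eta_2.$$

Put $S=P_\sigma$, $S'=P_{\sigma'}$, $M=P_{\eta_1}$ and $T=P_{\eta_2}$. By (13), both $\sigma$ and $\sigma'$ give mass at least $cN$ to $[\epsilon^2/2,\epsilon^2]$, and for $j\ge1$,

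$$\int s^j\,d(\sigma+\sigma')\le C_j\theta,\qquad\int s^j\,d\eta_1\le C,\qquad\int s\,d\eta_2\le C.\tag{22}$$

In particular, the cumulants of $S$, $S'$ and $M$ of each order are bounded uniformly in $N$, and hence so are their moments.

**Step 3: characteristic functions.** By (14) and (19),

$$|\psi_{\sigma'}(t)-\psi_\sigma(t)|=|\psi_\mu(t)-\psi(t)|\le C_jN(\epsilon|t|)^{2j}\min\{1,e^{\psi(t)-R}\}.\tag{23}$$

The mass on $[\epsilon^2/2,\epsilon^2]$ and (19) show that $\psi_\sigma(t)$ and $\psi_{\sigma'}(t)$ are at least $cN\min(\epsilon^2|t|^2,1)$. Considering $\epsilon|t|\le1$ and $\epsilon|t|>1$ separately, we obtain

$$\sup|\hat S'-\hat S|\le C_jN^{1-j}\qquad\text{for every }j.\tag{24}$$

Let $R_1=R-\log(C_1N)$, with $C_1\ge1$ as in (23). If $\psi(t)\le R_1$, then $\epsilon|t|\le1$ by (18), so $|\psi_\mu(t)-\psi(t)|\le e^{\psi(t)-R_1}\le1$. Hence $|e^{-\psi_\mu(t)}-e^{-\psi(t)}|\le e^{1-R_1}$. If $\psi(t)>R_1$, monotonicity along rays shows that both exponentials are at most $e^{1-R_1}$. Since $\psi_{\eta_2+\eta_3}\le\rho((1,\infty))$, dividing by $\hat P_{\eta_2+\eta_3}$ gives

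$$\sup|(\hat S'-\hat S)\hat M|\le CNe^{-R}.\tag{25}$$

**Step 4: from characteristic functions to measures.** Let $\xi$ be either $S'-S$ or $(S'-S)*M$, and suppose $\sup|\hat\xi|\le\Delta$ with $e^{-2R}\le\Delta\le1$. Fix $0<\delta<1/(d+1)$. Put $r=\Delta^{-\delta}$, and let $U$ be the uniform probability measure on $[-r,r]^d$. We claim that there is a positive measure $\varrho$ with

$$|\xi|\le hU+\varrho,\qquad h=C\epsilon^{-d}\Delta^{1-(d+1)\delta},\qquad\|\varrho\|\le C\Delta^4.\tag{26}$$

Given the points $(s_j,\chi_j)$, a vector with law $S$ or $S'$ is centered normal with covariance $2\sum_js_j\mathbf u(\chi_j)\mathbf u(\chi_j)^T$. The number $J_0$ of points with $s_j\in[\epsilon^2/2,\epsilon^2]$ is Poisson with mean at least $cN$. Group these points into blocks of size $d$. By (20), the covariance is at least $c_0\epsilon^2I$ outside an event of probability at most

$$\mathbb E(1-c_0)^{\lfloor J_0/d\rfloor}\le Ce^{-cN}\le C\Delta^4.$$

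Remove the contributions of these events from $S$ and $S'$. What remains of $\xi$ has Fourier transform bounded by

$$C\min\{\Delta,\ e^{-c\epsilon^2|t|^2}\}\le C\Delta^{1-\delta}e^{-c\delta\epsilon^2|t|^2}.$$

It therefore has a density bounded by $C\epsilon^{-d}\Delta^{1-\delta}$. By the moment bounds, its total variation outside the cube is at most $C_jr^{-j}$, which is $O(\Delta^4)$ for $j\ge4/\delta$. This proves (26).

First apply (26) to $S'-S$, using (24) and taking $\Delta$ to be a sufficiently high fixed power of $1/N$. This gives

$$d_{TV}(S,S')\le\theta.\tag{27}$$

From now on let $\xi=(S'-S)*M$ and $\Delta=N^2e^{-R}$, as (25) permits. Then $d_{TV}(P_\rho,P_\mu)\le h+C\Delta^4$. For small enough $\delta$, this proves (6).

**Step 5: quadratic transport cost.** For positive measures of equal mass, let $\mathcal W$ be the minimal transport cost for $|x-y|^2$. It is homogeneous and subadditive in the pair of measures, and it does not increase when both are convolved with a probability measure. Its square root satisfies the triangle inequality. Put

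$$S_0=(1-\theta)(S\wedge S'),\qquad A=(S-S_0)*M,\qquad A'=(S'-S_0)*M.$$

By (27), $A$ and $A'$ have a common mass in $[\theta,2\theta]$. We show that

$$\mathcal W(A*T,\ A'*T)\le C\theta^{-1}\epsilon^{-2d}\Delta^{2-(6d+4)\delta}.\tag{28}$$

Write $A=A_0+\xi_-$ and $A'=A_0+\xi_+$, where $A_0=A\wedge A'$. Scale down the heavier of the two measures $\xi_\pm\wedge hU$ to obtain measures $\xi_\pm^\circ\le hU$ of equal mass. By (26), the remainders $\xi_\pm-\xi_\pm^\circ$ have equal mass $O(\Delta^4)$. Their fourth moments are bounded, so by the Cauchy–Schwarz inequality they can be coupled at cost $O(\Delta^2)$.

For the main parts we need a lower bound on a density. Write $T=\sum_{n\ge0}p_n\bar T^{*n}$, where $\bar T$ is the law of one jump and the $p_n$ are Poisson probabilities. Their mean $\|\eta_2\|$ lies between two positive constants, by (13). The same bound gives $\eta_2([r^2,2r^2])\ge cr^{-4}$.

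By (20), with probability at least $cr^{-4d}$ a sum of $d$ jumps is conditionally normal with covariance between $cr^2I$ and $Cr^2I$. Thus $\bar T^{*d}$ dominates $cr^{-5d}$ times Lebesgue measure on $[-2r,2r]^d$. Moreover,

$$A_0([-r,r]^d)\ge\theta-Cr^{-2}-h-C\Delta^4\ge\theta/2,$$

because the subtracted terms decay faster than every power of $N$. Hence $A_0*\bar T^{*d}\ge h_0U$ with $h_0=c\theta r^{-4d}$, and

$$A_0*T\ge\sum_{n\ge0}p_{n+d}\,h_0\,U*\bar T^{*n}.\tag{29}$$

Talagrand (1996) proved that $\mathcal W(P,\mathrm{No}(0,I))\le2\,\mathrm{KL}(P\,\|\,\mathrm{No}(0,I))$ for every probability measure $P$. Applying the normal distribution function to each coordinate and rescaling gives an $r$-Lipschitz bijection onto the open cube that carries $\mathrm{No}(0,I)$ to $U$. Therefore

$$\mathcal W(P,U)\le2r^2\,\mathrm{KL}(P\,\|\,U)\le2r^2\int(dP/dU-1)^2dU.$$

In particular, for numbers $x,y>0$ and a measure $0\le\zeta\le yU$,

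$$\mathcal W\big(xU+\zeta,\ (x+\|\zeta\|)U\big)\le2r^2y^2/x.$$

Leave the surplus mass in (29) in place and transport the rest term by term. The last inequality and the triangle inequality give

$$\begin{aligned}\mathcal W\big((A_0+\xi_-^\circ)*T,\ (A_0+\xi_+^\circ)*T\big)&\le\sum_n\mathcal W\big(p_{n+d}h_0U+p_n\xi_-^\circ,\ p_{n+d}h_0U+p_n\xi_+^\circ\big)\\&\le\frac{8r^2h^2}{h_0}\sum_n\frac{p_n^2}{p_{n+d}}.\end{aligned}$$

The final sum is bounded, since $p_n/p_{n+d}\le C(n+d)^d$. Substituting the values of $r$, $h$ and $h_0$, and adding the cost of the remainders, proves (28).

**Step 6: coupling the fields.** Let $\mathcal S$ and $\mathcal M$ be independent copies of $\mathcal L^\sigma$ and $\mathcal L^{\eta_1+\eta_2}$. Attach a mark $Y\in\{0,1\}$ with

$$\mathbb P(Y=0\mid\mathcal S,\mathcal M)=\frac{dS_0}{dS}(\mathcal S[\mathbf g]).$$

Define $(\mathcal S',\mathcal M',Y')$ in the same way from $\sigma'$ and $S'$. Then $\mathcal M$ is independent of $(\mathcal S,Y)$, and $\mathcal M'$ is independent of $(\mathcal S',Y')$. Also $\mathbb P(Y=1)=\mathbb P(Y'=1)\le2\theta$. Couple the two triples with $Y=Y'$, as follows.

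- On $\{Y=0\}$, the vectors $\mathcal S[\mathbf g]$ and $\mathcal S'[\mathbf g]$ both have sub-probability law $S_0$. Take them equal, and take $\mathcal M=\mathcal M'$.
- On $\{Y=1\}$, the vectors $(\mathcal S+\mathcal M)[\mathbf g]$ and $(\mathcal S'+\mathcal M')[\mathbf g]$ have sub-probability laws $A*T$ and $A'*T$. Couple them optimally for $\mathcal W$.

In each case, complete the underlying Poisson configurations using their regular conditional distributions, which exist because $\mathbb X$ is standard Borel. This preserves the law of each triple. With one further independent copy of $\mathcal L^{\eta_3}$, set

$$\mathcal L=\mathcal S+\mathcal M+\mathcal L^{\eta_3},\qquad\mathcal L_N=\mathcal S'+\mathcal M'+\mathcal L^{\eta_3}.$$

These have the laws of $\mathcal L^\rho$ and $\mathcal L^\mu$.

By (18), the left side of (5) is at most

$$d^{2/\alpha}\,\mathbb E\big|\mathcal L[\mathbf g]-\mathcal L_N[\mathbf g]\big|^2=d^{2/\alpha}\,\mathcal W(A*T,A'*T).$$

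For small enough $\delta$, (28) and the choice of $R$ now give (5).

Finally, $\mathcal L-\mathcal L_N=\mathcal S-\mathcal S'+Y\mathcal M-Y\mathcal M'$, and each of $\mathcal M$, $\mathcal M'$ is independent of $Y$. For $g\in L_2$, (21) and (22) give

$$\mathbb E\big|\mathcal L[g]-\mathcal L_N[g]\big|^2\le4\big\{\mathbb E\,\mathcal S[g]^2+\mathbb E\,\mathcal S'[g]^2+4\theta\,\mathbb E\,\mathcal M[g]^2\big\}\le C\theta\|g\|_2^2.$$

This is (4). ∎

## C Proof of Theorem 2

**Lemma 4.** *Fix $\kappa>\kappa_\alpha$ and put $R=\kappa N^{1/(1+a)}$. For all large $N$, every measure $m$ on $(0,\infty)$ with $\|m\|\le N$ satisfies*

$$\sup_{0\le\lambda\le R^{1/a}}\big|e^{-B_m(\lambda)}-e^{-\lambda^a}\big|>2R^{1/\alpha}e^{-R}.$$

*Proof.* Suppose this fails for measures $m_N$ along a sequence $N\to\infty$. Since $\ell<1$, for large $N$ we may take logarithms to obtain

$$|B_{m_N}(\lambda)-\lambda^a|\le4R^{1/\alpha}e^{\lambda^a-R},\qquad0\le\lambda\le\ell R^{1/a}.\tag{30}$$

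Put $\Lambda=\tau_*R^{1+1/a}$ and $\tilde m_N=m_N^{[1/\Lambda]}$. Then

$$\|\tilde m_N\|\le m':=\kappa^{-(1+a)}\tau_*^{-a}<m_*.$$

Let $r=\ell R^{1/a}/\Lambda=\ell/(\tau_*R)$, and define

$$F_N(\zeta)=\frac{B_{\tilde m_N}(z)-z^a}{(2m_*+1)(1+z)},\qquad z=\sqrt{\zeta^2+r^2}.$$

The map $\zeta\mapsto z$ takes the right half-plane into itself. So $F_N$ is analytic there, continuous up to the boundary, and bounded by 1. At $\zeta=iry$ with $|y|\le1$ we have $z=r\sqrt{1-y^2}$, and (30) gives

$$\log|F_N(iry)|\le-R\{1-\ell^a(1-y^2)^{a/2}\}+O(\log R).$$

Apply the Poisson inequality to the subharmonic function $\log|F_N|$, using the bound 0 on the rest of the imaginary axis. For fixed $x>0$,

$$\log|F_N(x)|\le\frac1\pi\int_{-1}^1\frac{xr}{x^2+r^2y^2}\Big[-R\{1-\ell^a(1-y^2)^{a/2}\}+O(\log R)\Big]dy.$$

By (10), the right side converges to

$$-\frac{2\ell}{\pi\tau_*x}\Big(1-\frac1{1+a}\Big)=-\frac1x.$$

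Pass to a subsequence along which $\tilde m_N$ converges weakly on the compact interval $[0,\infty]$, with limit $m$. The monotone functions $B_{\tilde m_N}$ then converge locally uniformly on $(0,\infty)$ to $B_m(x)=\int_{[0,\infty]}(1-e^{-xs})\,dm$. Therefore

$$|B_m(x)-x^a|\le(2m_*+1)(1+x)e^{-1/x},\qquad x>0.$$

Letting $x\to0$ shows that $m(\{\infty\})=0$. Any mass at 0 can be discarded without changing $B_m$. Lemma 1(b) now gives $m_*\le\|m\|\le m'$, a contradiction. ∎

*Proof of (a).* By scaling, take $\gamma=1$. The supports are disjoint, so for some $i$ the expected number of locations in $\{g_i\ne0\}$ is at most $N/d$. Let $m$ be the image of $\nu^+\Pi$, restricted to these locations, under $(s,\chi)\mapsto s\,g_i(\chi)^2$. Then $\|m\|\le N/d$, and the variables $X=\mathcal L[g_i]$ and $X'=\mathcal L'[g_i]$ have characteristic functions $e^{-|t|^\alpha}$ and $e^{-B_m(t^2)}$.

Apply Lemma 4 with $N/d$ in place of $N$. The two characteristic functions differ by more than $2R^{1/\alpha}e^{-R}$ at some $|t|\le R^{1/\alpha}$, where $R=\kappa(N/d)^{2/(2+\alpha)}$. Their difference is at most $2d_{TV}(X,X')$, and under any coupling it is also at most $|t|\,(\mathbb E|X-X'|^2)^{1/2}$. Both assertions follow.

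*Proof of (b).* Partition $\mathbb X$ into $n=\lceil2N\rceil\le3N$ sets of measure $1/n$. One of them contains at most $1/2$ of a location on average; let $g$ be its indicator. Then $\mathbb P(\mathcal L'[g]=0)\ge1/2$.

Write $\mathcal L[g]=(\gamma/n)^{1/\alpha}X$ with $X$ standard S$\alpha$S, and choose $x_0>0$ with $\mathbb P(|X|>x_0)=3/4$. Under any coupling, the events $\{\mathcal L'[g]=0\}$ and $\{|X|>x_0\}$ occur together with probability at least $1/4$. Hence

$$\mathbb E\big|\mathcal L[g]-\mathcal L'[g]\big|^2\ge\tfrac14x_0^2(\gamma/n)^{2/\alpha}=\tfrac14x_0^2\,\gamma^{2/\alpha}n^{-(2-\alpha)/\alpha}\|g\|_2^2.\qquad∎$$
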